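# A note about the critical bandwidths for the kernels $(1-y^2)^\theta$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The critical bandwidth of the uniform kernel is known not to tend to 0. We study how far this failure extends among the kernels proportional to $(1-y^2)^\theta$ on $[-1,1]$. The sampled density is assumed unimodal and smooth on a compact support, with a nondegenerate mode, and to vanish at both ends with nonzero slope. The smallest bandwidth giving at most $k$ modes stays away from 0 if $\theta<1$, and tends to 0 in probability if $\theta>1$. The bandwidth beyond which there are always at most $k$ modes tends to 0 in probability if and only if $\theta>1+1/k$ or $\theta\ge2$. We find its exact order, which is the usual $n^{-1/5}$ if and only if $\theta\ge 3/2+1/(2k)$. For the Epanechnikov kernel, it converges in probability to an explicit positive constant, for every $k$.

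## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations with density $f$. We consider the kernel density estimator

$$\hat f_h(t)=\frac1{nh}\sum_{i=1}^nK\Big(\frac{t-X_i}{h}\Big),\qquad K(y)=K_\theta(y)=c_\theta(1-y^2)^\theta\,\mathbf 1_{[-1,1]}(y),$$

where $\theta\ge0$ and $c_\theta$ makes $K_\theta$ a density. The values $\theta=0,1,2,3$ give the uniform, Epanechnikov, biweight and triweight kernels.

Write $N(\hat f_h)$ for the number of modes of $\hat f_h$, a flat top being counted once. For a fixed $k\ge1$ and $n>k$, the critical bandwidth of Silverman (1981) has two versions,

$$h_{crit,k}=\inf\{h:N(\hat f_h)\le k\},\qquad \bar h_{crit,k}=\sup\{h:N(\hat f_h)>k\}.\tag{1}$$

They agree for the Gaussian kernel, and in general $h_{crit,k}\le\bar h_{crit,k}$. For the Gaussian kernel and regular densities, their order is $n^{-1/5}$ (Mammen et al., 1992).

Two results are closest to ours. Coudret et al. (2012) proved that for the uniform kernel $h_{crit,k}$ is nondecreasing in $n$, so that neither bandwidth in (1) tends to 0. Their motivation was to learn whether the consistency results for the Gaussian kernel carry over to other kernels. Hall et al. (2004) introduced $\bar h_{crit,1}$ in order to apply Silverman's test with compactly supported kernels. They used the following assumption.

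**(F)** The density $f$ is continuous on $\mathbb R$, vanishes outside a bounded interval $(a,b)$, and is $C^2$ on $[a,b]$. For some $x_0\in(a,b)$, we have $f'>0$ on $[a,x_0)$, $f'<0$ on $(x_0,b]$ and $f''(x_0)<0$.

Their Theorem 3.2 states that $n^{1/5}\bar h_{crit,1}$ then converges in distribution to a positive limit, under smoothness conditions on the kernel. Among the $K_\theta$, these conditions hold for $\theta=2$ and $\theta\ge3$. The Epanechnikov kernel appears in their simulations but is not covered by that theorem.

This note treats the kernels in between. Under (F), the conclusion of Coudret et al. that $h_{crit,k}$ does not tend to 0 holds for every $\theta<1$ and for no $\theta>1$. For $\bar h_{crit,k}$, it extends to continuously differentiable kernels, up to the threshold $\theta=1+1/k$, which depends on the number of modes allowed. For $k\ge2$, rates slower than $n^{-1/5}$ appear just above this threshold. For $k=1$, the biweight is the roughest kernel of the family for which the bandwidth of Hall et al. tends to 0 at all.

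## 2. Properties for the kernels $K_\theta$

As in Coudret et al. (2012), we use the sets $\mathbf A_h=\{X_i-h\}_{i\le n}$ and $\mathbf B_h=\{X_i+h\}_{i\le n}$. We call their points *knots*, and the open intervals between consecutive knots *cells*. For the uniform kernel, the order of the knots determines $N(\hat f_h)$. For smoother kernels, the knots still separate the modes.

**Proposition 1.** *Let $1\le\theta<2$. No knot is a mode of $\hat f_h$, and each cell contains at most one mode.*

See Appendix A.1 for the proof. The next statement, proved in Appendix A.2, defines the limit that occurs in our main result.

**Proposition 2.** *Assume (F) and $\theta\ge1$. For each $h>0$, the function $\mathbb E\hat f_h$ has exactly one critical point $m(h)$ in $[a,b]$. The function $m$ is $C^1$ and $|m'|<1$. The number*

$$h^*=\min\{h:[a,b]\subset[m(h)-h,\,m(h)+h]\}$$

*belongs to $[(b-a)/2,\,b-a]$.*

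For a symmetric density, $h^*=(b-a)/2$. We write $Y_n\asymp_Py_n$ when both $Y_n/y_n$ and $y_n/Y_n$ are bounded in probability.

**Theorem 1.** *Assume (F) and fix $k\ge1$.*

*(i) If $1\le\theta<1+\frac1k$, then $\bar h_{crit,k}\to h^*$ in probability.*

*(ii) If $\theta=1+\frac1k$ and $k\ge2$, then $\bar h_{crit,k}\asymp_P1$, and no subsequence of $\bar h_{crit,k}$ converges in probability to a constant.*

*(iii) If $1+\frac1k<\theta<\frac32+\frac1{2k}$, then*

$$\bar h_{crit,k}\asymp_P n^{-\frac{k\theta-k-1}{k\theta+k-3}}.$$

*(iv) If $\theta\ge\frac32+\frac1{2k}$, then $\bar h_{crit,k}\asymp_Pn^{-1/5}$.*

The proof occupies Appendices A.3 and A.4. For $k=1$ and $\theta\in\{2\}\cup[3,\infty)$, part (iv) is due to Hall et al. (2004).

As an illustration, take the continuously differentiable kernel $K_{3/2}$. No value of $k$ gives the usual order:

| $k$ | 1 | 2 | 3 | 4 | any $k\ge3$ |
|---|---|---|---|---|---|
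| $\bar h_{crit,k}$ | tends to $h^*$ | random, of order 1 | $n^{-1/9}$ | $n^{-1/7}$ | $n^{-(k-2)/(5k-6)}$ |

*Remark 1.* The following heuristic guides the proof. For $1<\theta<2$, the function $K''$ tends to $+\infty$ at $\pm1$. Each knot near the mode therefore destroys the concavity of $\hat f_h$ over a short length $\delta_h$. While the bandwidth moves from $h$ to $2h$, about $nh$ knots cross the mode. About $Q_k(h)$ of them do so in a group of $k$ knots of diameter $\delta_h$, where

$$\delta_h=(nh^{\theta+1})^{-\frac1{2-\theta}},\qquad Q_k(h)=nh\,(n\delta_h)^{k-1}=\big(n^{k\theta-k-1}h^{k\theta+k-3}\big)^{-\frac1{2-\theta}}.\tag{2}$$

A suitably spaced group creates $k$ additional modes, and Proposition 1 prevents a smaller group from doing so. The rate in (iii) solves $Q_k(h)=1$.

**Theorem 2.** *Fix $k\ge1$.*

*(i) If $0\le\theta<1$, then $\inf_{n>k}h_{crit,k}>0$ almost surely, for every density $f$. Under (F), $\liminf_nh_{crit,k}\ge(b-a)/2$ almost surely.*

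*(ii) If $\theta>1$ and (F) holds, then $h_{crit,k}\to0$ in probability.*

This is proved in Appendix A.5. We make no claim about $h_{crit,k}$ at $\theta=1$. For $1<\theta<1+1/k$, the two theorems show that the two bandwidths in (1) have different limits, namely 0 and $h^*$.

**Corollary 1.** *Assume (F).*

*(i) For $\theta\ge0$ and $k\ge1$, the estimator $\hat f_{\bar h_{crit,k}}$ converges uniformly to $f$ in probability if and only if $\theta>1+1/k$ or $\theta\ge2$.*

*(ii) Let $0<h_1<h_2$ with $h_1<h^*$. If $1<\theta<2$ and $1/(\theta-1)$ is not an integer, then, with probability tending to 1,*

$$\max_{h_1\le h\le h_2}N(\hat f_h)=1+\Big\lfloor\frac1{\theta-1}\Big\rfloor .$$

*If $\theta=1$, this maximum tends to infinity in probability.*

Appendix A.6 contains the proof. When $\bar h_{crit,k}$ is computed exactly, these results support taking $\theta\ge2$. No fixed allowance of additional modes repairs the Epanechnikov kernel.

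## Appendix A. Proofs

### A.1. Proof of Proposition 1

For $\theta=1$, the derivative $\hat f_h'$ jumps upward at each knot, and on each cell $\hat f_h$ is either zero or strictly concave. Both claims follow.

Let $1<\theta<2$. In the power series of $(1-y^2)^\theta$, the coefficient of $y^{2j}$ is $(-\theta)(1-\theta)\cdots(j-1-\theta)/j!$, which is positive for $j\ge2$. Hence $K^{(4)}>0$ on $(-1,1)$, and $\hat f_h''$ is strictly convex on each cell where $\hat f_h>0$. The part of such a cell where $\hat f_h''\le0$ is therefore an interval. This interval contains all the modes of the cell, and $\hat f_h$ is strictly concave on it. So the cell has at most one mode.

Finally, $\hat f_h'$ is continuous, and $\hat f_h''$ tends to $+\infty$ on at least one side of each knot. A knot thus cannot be a local maximum. ∎

### A.2. Proof of Proposition 2

From now on we take $x_0=0$. The letters $t,h,u,v$ are linked by $u=t-h$ and $v=t+h$, so that $\partial_t=\partial_u+\partial_v$. For $\theta\ge1$, with the convention $K'(\pm1)=0$, put

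$$d_i(u,v)=\frac1{nh^2}K'\Big(\frac{t-X_i}h\Big),\qquad D=\sum_id_i,\qquad\mu=\mathbb ED .$$

Then $D(u,v)=\hat f_h'(t)$, except at the knots when $\theta=1$. With $\psi(x)=((v-x)(x-u))^\theta$, we have

$$\mu(u,v)=\int K(y)f'(t-hy)\,dy=c_\theta h^{-2\theta-1}\int_u^v\psi(x)f'(x)\,dx ,$$

and this is a $C^1$ function. The signs of the $d_i$ show that $\mu>0$ at $t=a$ and $\mu<0$ at $t=b$.

Suppose that $\mu(u,v)=0$ with $t\in[a,b]$. Then $f'$ takes both signs on $(u,v)$, so $u<0<v$. Differentiating, and subtracting a multiple of $\int\psi f'=0$, we get

$$\partial_u\mu=\frac{\theta c_\theta}{h^{2\theta+1}}\int_u^v\frac{xf'(x)\psi(x)}{|u|(x-u)}\,dx<0,\qquad \partial_v\mu=\frac{\theta c_\theta}{h^{2\theta+1}}\int_u^v\frac{xf'(x)\psi(x)}{v(v-x)}\,dx<0 .$$

Thus $\partial_t\mu<0$ at every such zero, and the zero $m(h)$ is unique. The implicit function theorem gives $m'=(\partial_u\mu-\partial_v\mu)/(\partial_u\mu+\partial_v\mu)\in(-1,1)$.

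Consequently $u_h=m(h)-h$ is strictly decreasing, $v_h=m(h)+h$ is strictly increasing, and both are 2-Lipschitz. The claim about $h^*$ follows, since $v_h-u_h=2h$ and $m(h)\in[a,b]$. ∎

### A.3. Lemmas for Theorem 1

We assume (F) and $\theta\ge1$. All modes of $\hat f_h$ lie in $[a,b]$. Choose $y_0\in(0,1)$ such that $K$ is strictly concave on $[-y_0,y_0]$, and put $h_{\max}=(b-a)/y_0>h^*$. For $h\ge h_{\max}$, the estimator is strictly concave on $[a,b]$, so $N(\hat f_h)=1$.

**The mean.** Let $\Gamma_H(\rho)$ be the closed square of the $(u,v)$-plane with centre $(u_H,v_H)$ and half-side $\rho H$. On this square, $|h-H|\le\rho H$.

If $h\to0$ and $t\to t_0\ne0$ within $[a,b]$, then $\liminf|\mu|\ge|f'(t_0)|/2>0$. If $h\to0$ and $t\to0$, then

$$\mu=f''(0)\,t+o(h+|t|),\qquad\partial_u\mu\to f''(0)/2,\qquad\partial_v\mu\to f''(0)/2.\tag{3}$$

In particular $m(h)=o(h)$. We use these facts for small bandwidths, and Appendix A.2 together with compactness for the others. For each $\varepsilon>0$, they give $c(\varepsilon)>0$ such that

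$$|\mu|\ge c(\varepsilon)(h+|t|)\quad\text{if }t\in[a,b],\ h\le2h_{\max},\ |t-m(h)|\ge\varepsilon h .\tag{4}$$

They also give $\kappa\in(0,1/4]$ and $c_0\in(0,1)$ such that, for all $H\le h_{\max}$,

$$-1/c_0\le\partial_u\mu,\ \partial_v\mu\le-c_0,\qquad t\in[a,b],\qquad[u,v]\subset[-3H,3H]\qquad\text{on }\Gamma_H(\kappa).\tag{5}$$

For $\rho\le\kappa$, let $J_H(\rho)$ be the interval with centre $v_H$ and length $c_0^2\rho H$. By (5),

$$\mu(u_H-\rho H,v)\ge c_0\rho H/2,\qquad\mu(u_H+\rho H,v)\le-c_0\rho H/2\qquad\text{for }v\in J_H(\rho).\tag{6}$$

**The fluctuations.** With $y_i=(t-X_i)/h$, we have $\partial_ud_i=G(y_i)/(nh^3)$ and $\partial_vd_i=G(-y_i)/(nh^3)$. Here $G$ vanishes outside $(-1,1)$, and on this interval

$$G(y)=K'(y)+\tfrac12(1+y)K''(y)=\theta c_\theta(1+y)^{\theta-1}(1-y)^{\theta-2}\big((2\theta+1)y^2-2y-1\big).$$

When $1<\theta<2$, put $\alpha=\theta-1$, $\beta=2-\theta$ and $\delta=\delta_H$. On $\Gamma_H(\kappa)$, for $u<X_i<v$, we then have

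$$|d_i|\le C\delta^\beta\min(X_i-u,\,v-X_i)^\alpha,\qquad|\partial_ud_i|\le\frac{C\delta^\beta}{(X_i-u)^\beta},\qquad|\partial_vd_i|\le\frac{C\delta^\beta}{(v-X_i)^\beta}.\tag{7}$$

The positive constants $c,C$ may change from line to line. They never depend on $n$ or $\rho$, and in Lemmas 1 to 3 they do not depend on $H$. All statements are for $n$ large enough.

Fix $\gamma\in(0,1)$ and a sequence $w_n\to\infty$ with $w_n\le\log n$, and put $R=n^{-1-\gamma}$. We call $H$ *admissible* if $H\le h_{\max}$, $nH^5\ge w_n$ and, when $1<\theta<2$, $n\delta\le n^{-2\gamma}$. In the latter case, $\delta/R\le n^{-\gamma}$ and $\delta/H=(nH^3)^{-1/\beta}\to0$. When $\gamma$ is small enough, every $H\in[1/\log n,h_{\max}]$ is admissible.

**Lemma 1.** *There are events $E_n$, invariant under permutations of the sample, with $\mathbb P(E_n)\to1$, on which the following holds. The $o(\cdot)$ bounds are deterministic and uniform over admissible $H$.*

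*(a) $D-\mu=o(h+|t|)$ for $t\in[a,b]$ and $H/2\le h\le2H$.*

*(b) If $\theta\ge2$, then $\partial_tD=\partial_t\mu+o(1)$ on $\Gamma_H(\kappa)$, except possibly at knots.*

*(c) If $1<\theta<2$, no interval of length $3R$ contains more than $M=\lceil2/\gamma\rceil$ observations, and on $\Gamma_H(\kappa)$,*

$$\sum_{X_i\ge u+R}\partial_ud_i=\partial_u\mu+o(1),\qquad\sum_{X_i\le v-R}\partial_vd_i=\partial_v\mu+o(1).$$

*Proof.* Let $Z(I)$ be the number of observations in an interval $I$, minus its mean. Let $J$ be an interval of length $2\ell$, and let $x\ge1$. Apply Bernstein's inequality to the number of observations in $J$, and then the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) given this number. With probability at least $1-4e^{-x}$, we get $\sup_{I\subset J}|Z(I)|\le C(\sqrt{n\ell x}+x)$.

For integers $i,j\ge0$, take $z=2^jn^{-1/5}$, $\ell=2^{-i}z$ and $x=cw_n^{1/8}+2i+j$. Use the last bound for the $O(2^i)$ intervals $[p\ell,(p+2)\ell]$, $p\in\mathbb Z$, that meet $[-z,z]$. The total probability of failure tends to 0. For $c$ small enough, rounding $z$ and $\ell$ upward shows that, with probability tending to 1,

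$$|Z(I)|\le w_n^{1/8}\big(\sqrt{n\ell\Lambda}+\Lambda\big),\qquad\Lambda=\log(e\,n^{1/5}z^2/\ell),\tag{8}$$

whenever $z\ge n^{-1/5}$, $I\subset[-z,z]$ and $|I|\le\ell\le z$. The probability that $M+1$ observations lie in some interval of length $3R$ is at most $Cn(nR)^M\to0$. Let $E_n$ be the event that (8) holds and that there is no such interval.

We combine (8) with the inequality $|\int_Ig\,dZ|\le(\sup_I|g|+\mathrm{TV}_I\,g)\sup_{I'\subset I}|Z(I')|$, where TV denotes total variation.

(a) The function $K'$ has bounded variation. Take $z=2h+|t|$ and $\ell=2h$. Then $\Lambda\le C(\log(nH^5)+\log(z/h))\le C\log n$, so

$$|D-\mu|\le Cw_n^{1/8}h\,(nH^5)^{-1/2}\sqrt\Lambda\le Cw_n^{1/8}(nH^5)^{-1/4}z=o(h+|t|).$$

(b) Here $G$ has bounded variation, and the same computation gives an error at most $Cw_n^{1/8}(nH^5)^{-1/4}$.

(c) By symmetry, we treat only the first sum. Since $G$ is integrable, $\partial_u\mu=n\mathbb E\,\partial_ud_1$. By (7), the omitted terms have total mean $O(nR(\delta/R)^\beta)=o(1)$.

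Put $\ell_j=2^{-j}h$ and cut $[u+R,v]$ into the pieces where $\ell_j<x-u\le2\ell_j$. Only the $O(\log n)$ indices $j\ge0$ with $\ell_j\ge R/2$ occur. On piece $j$, the supremum and the variation of $G((t-x)/h)$ are $O(2^{j\beta})$. By (8) with $z=3H$, the centred sum is at most, in absolute value,

$$Cw_n^{1/8}\sum_j\frac{2^{j\beta}}{nh^3}\big(\sqrt{n\ell_j\Lambda_j}+\Lambda_j\big),\qquad\Lambda_j\le C(j+\log(nH^5))\le C\log n .$$

We have $2^{j\beta}/(nh^3)\le C(\delta/\ell_j)^\beta\le Cn^{-\gamma\beta}$, so the terms without a square root contribute $o(1)$.

If $\beta<1/2$, the other terms contribute at most

$$Cw_n^{1/8}(nH^5)^{-1/2}\sum_j2^{-j(1/2-\beta)}\sqrt{\Lambda_j}=o(1).$$

If $\beta\ge1/2$, then $(\delta/\ell_j)^\beta\sqrt{n\ell_j}\le C(\delta/R)^\beta\sqrt{nR}\le Cn^{-\gamma\beta}$, and they again contribute $o(1)$. ∎

Fix $\rho\in(0,\kappa]$. By (4) and Lemma 1(a), the following implication holds on $E_n$ for admissible $H$:

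$$|h-H|\le\rho H/4,\quad t\in[a,b],\quad D(u,v)=0\quad\Longrightarrow\quad t=m(h)+o(h),\quad(u,v)\in\Gamma_H(\rho).\tag{9}$$

**Lemma 2.** *Let $1<\theta<2$ and let $H$ be admissible. Take $(u,v),(u',v')\in\Gamma_H(\kappa)$ with $u\le u'$ and $v\le v'$, and put $\ell=(u'-u)+(v'-v)$. On $E_n$,*

$$c\ell-C\delta\le D(u,v)-D(u',v')\le C\ell+C\delta .$$

*Proof.* It suffices to move one coordinate, say $u$, in which $D$ is absolutely continuous. By (5) and Lemma 1(c), the sum of the $\partial_ud_i$ over $X_i\ge u+R$ lies in $[-2/c_0,-c_0/2]$.

While $u$ covers an interval of length $s\le R$, the remaining terms involve at most $M$ observations. By (7), their integral is at most $C\delta^\beta s^\alpha$ in absolute value. For $s=R$, this is $o(R)$. For any $s$, it is at most $c_0s/4+C\delta$, by Young's inequality. We conclude by cutting $[u,u']$ into intervals of length $R$ and one shorter interval. ∎

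For $L\ge1$, we call $(u,v)$ a *$(k,L)$-contact* if $|D(u,v)|\le L\delta$ and at least $k$ observations lie within $L\delta$ of the set $\{u,v\}$.

Suppose that $1<\theta<2$, that $E_n$ holds and that $|h-H|\le\rho H/4$. By (9) and Lemma 2, the zeros of $\hat f_h'$ in $[a,b]$ lie within $L_0\delta$ of each other, for a constant $L_0\ge1$. If $N(\hat f_h)>k$, Proposition 1 places $k$ knots between the first and the last mode. These knots come from distinct observations, because $L_0\delta<2h$. Taking for $t$ the first mode, we obtain

$$N(\hat f_h)>k\quad\Longrightarrow\quad\Gamma_H(\rho)\text{ contains a }(k,L_0)\text{-contact}.\tag{10}$$

**Lemma 3.** *Let $1<\theta<2$, and fix $k$, $L$ and $\rho\in(0,\kappa]$. Uniformly over admissible $H$,*

$$\mathbb P\big(E_n\cap\{\Gamma_H(\rho)\text{ contains a }(k,L)\text{-contact}\}\big)\le C\rho\,Q_k(H),$$

*where $C$ may depend on $k$ and $L$.*

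*Proof.* At the cost of a factor $n^k$, we may suppose that the $k$ observations are $X_1,\dots,X_k$. If they are not all near the same end of $[u,v]$, we may also suppose that $X_1$ is near $v$ and $X_2$ is near $u$. It remains to bound the resulting probability by $C\rho H\delta^{k-1}$.

If they are all near the same end, then $X_1$ lies in a fixed set of measure at most $C\rho H$, and $X_2,\dots,X_k$ lie within $2L\delta$ of $X_1$. The bound follows because $f$ is bounded.

In the other case, $X_1$ again lies in a fixed set of measure at most $C\rho H$. Fix $X_1,X_{k+1},\dots,X_n$. Let $T$ be the set of values $\mathbf x=(x_2,\dots,x_k)$ of $(X_2,\dots,X_k)$ for which $E_n$ holds and such a contact exists. Take $\mathbf x,\mathbf x'\in T$, with contacts $(u,v)$ and $(u',v')$, labelled so that $u\le u'$. Both $v$ and $v'$ are within $L\delta$ of $X_1$.

Each coordinate of $\mathbf x$ or $\mathbf x'$ is therefore either at most $u'+L\delta$ or at least $v'-3L\delta$. By (7), it contributes $O(\delta)$ to $D(u',v')$. Hence $D(u',v')=O(\delta)$ for the sample $\mathbf x$ as well. Applied to this sample, Lemma 2 gives first $D(u',v)=O(\delta)$, and then $u'-u\le C\delta$, since $D(u,v)=O(\delta)$.

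The coordinate $x_2$ is thus confined to an interval of length $C\delta$ on $T$. Every other coordinate is within $2L\delta$ of $X_1$ or of $x_2$. So $T$ has Lebesgue measure at most $C\delta^{k-1}$, as required. ∎

For the lower bounds, we need groups of observations with prescribed spacings.

**Lemma 4.** *Fix $\tau>0$ and disjoint intervals $[s_i-\tau,s_i+\tau]\subset[-S,S]$, $1\le i\le k$. Let $\delta=O(1/n)$ be any positive sequence. Let $J$ be an interval with $|J|/\delta\to\infty$, on which $f$ is bounded below by a positive constant. With probability at least*

$$1-\big(1+cn|J|(n\delta)^{k-1}\big)^{-1}-o(1),$$

*there is $v\in J$ such that $[v-S\delta,v+S\delta]$ contains exactly $k$ observations, one within $\tau\delta$ of each point $v+s_i\delta$.*

*Proof.* Place at least $c|J|/\delta$ disjoint intervals of length $2S\delta$ in $J$, and let $Y$ count those whose centre has the stated property. For one interval, this event has probability $n(n-1)\cdots(n-k+1)\,\pi\,(1-q)^{n-k}$. Here $q=O(1/n)$ is the mass of the interval, and $\pi\ge c\delta^k$ is the product of the masses of its $k$ subintervals. Hence $\mathbb EY\ge cn|J|(n\delta)^{k-1}$.

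For two intervals, the multinomial formula and $1-q-q'\le(1-q)(1-q')$ bound the joint probability by $1+O(1/n)$ times the product of the two probabilities. So $\mathbb EY^2\le\mathbb EY+(1+O(1/n))(\mathbb EY)^2$. The claim follows from $\mathbb P(Y>0)\ge(\mathbb EY)^2/\mathbb EY^2$. ∎

**Lemma 5.** *Let $1<\theta<2$ and $k\ge1$. Let $H=H_n$ be admissible, and either equal to a constant smaller than $h^*$ or tending to 0. For every small enough $\rho>0$,*

$$\mathbb P\big(N(\hat f_h)\le k\text{ for all }h\text{ with }|h-H|\le\rho H\big)\le\frac1{1+c\rho\,Q_k(H)}+C\rho\,Q_{k+1}(H)+o(1).$$

*Proof.* After a reflection of the line if necessary, $0<v_H<b$, and $f$ is bounded below on $J_H(\rho)$ for small $\rho$. Put $\lambda=-\lim_n\partial_t\mu(u_H,v_H)>0$, a limit which exists by (3). Put also $\omega=\theta2^\theta c_\theta$, so that $K'(-1+z)\sim\omega z^\alpha$ as $z\downarrow0$.

We first choose the spacings. Let $s_1=0$. For $1\le j\le k$, let $s_{j+1}$ be the first zero after $s_j$ of the function

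$$s\mapsto-\lambda s+\omega\sum_{i\le j}(s-s_i)^\alpha .$$

This zero exists: the function vanishes at $s_j$, has right derivative $+\infty$ there, and tends to $-\infty$. It follows that

$$g(s)=-\lambda s+\omega\sum_{i\le k}(s-s_i)_+^\alpha$$

vanishes at $s_1,\dots,s_k$ and is positive at the midpoints $s_j'=(s_j+s_{j+1})/2$. Let $\sigma=\frac12\min_{j\le k}g(s_j')$ and $S=s_{k+1}$. Take $\tau>0$ small and $L\ge\max(\sigma,2S,1)$ large.

Suppose that the following three events occur:

- $E_n$ holds;
- there is a point $v\in J_H(\rho)$ as in Lemma 4;
- $\Gamma_H(\rho)$ contains no $(k+1,L)$-contact.

By Lemmas 1, 3 and 4, the probability that one of them fails satisfies the announced bound.

By (6), Lemma 1(a) and the continuity of $D$, there is $u$ with $(u,v)\in\Gamma_H(\rho)$ and $D(u,v)=-\sigma\delta$. The $k$ observations of the group are within $L\delta$ of $v$. Since there is no $(k+1,L)$-contact, all the others are farther than $L\delta$ from both $u$ and $v$.

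We follow $D$ along $(u+s\delta,v+s\delta)$ for $0\le s\le S$, which leaves $h$ unchanged. An observation $X_i$ of the group contributes

$$d_i=\omega\delta\,(H/h)^{\theta+1}\big(s-(X_i-v)/\delta\big)_+^\alpha\,(1+o(1)).$$

The sum of the other $d_i$ has $t$-derivative $\partial_t\mu+O(L^{-\beta})+o(1)$. Indeed, this derivative differs from the total of the two sums in Lemma 1(c) by two kinds of terms. There are at most $2M$ terms for observations outside the group that lie within $R$ of an end, and each is $O(L^{-\beta})$ by (7). There are also the $k$ terms $\partial_ud_i$ of the group, which are $o(1)$.

Consequently,

$$\sup_{0\le s\le S}\Big|\frac{D(u+s\delta,v+s\delta)}\delta+\sigma-g(s)\Big|\le C\Big(\tau^\alpha+L^{-\beta}+\rho+\sup_{\Gamma_H(2\rho)}|\partial_t\mu+\lambda|\Big)+o(1),$$

where $C$ does not depend on $\tau$, $L$ or $\rho$. We fix $\tau$ and $L$ so that the right side is less than $\sigma$ for all small $\rho$ and large $n$.

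Then $\hat f_h'$ is negative at each $t+s_j\delta$ and positive at each $t+s_j'\delta$, for $1\le j\le k$. Since $\hat f_h$ is nonnegative with compact support, it has at least $k+1$ modes. ∎

**Lemma 6.** *Let $\theta=1$ and $k\ge1$, and let $V\subset(0,h^*)$ be an interval of positive length. With probability tending to 1, $N(\hat f_h)>k$ for some $h\in V$.*

*Proof.* After shrinking $V$ and reflecting the line if necessary, $V$ is compact, and $v_H<b$ and $u_H\ne a$ for all $H\in V$. For $H$ in the interior of $V$ and a small $\rho$, put

$$q=\int_{u_H}^{v_H}f,\qquad\delta=\frac H{nq},\qquad T(u,v)=\frac1H\sum_{u<X_i<v}(X_i-t)=\frac{2nh^3}{3H}D(u,v).$$

With probability tending to 1, $E_n$ holds and every window $(u,v)\in\Gamma_H(2\rho)$ contains $nq(1+O(\rho))$ observations. On this square, $T$ then behaves as follows.

- When $u$ decreases, $T$ gains $\frac12+O(\rho)$ per length $\delta$, and its jumps are downward.
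- When $u$ and $v$ increase together, $T$ loses $1+O(\rho)$ per length $\delta$. It jumps upward by $1+O(\rho)$ when an end passes an observation.

Apply Lemma 4 with $s_i=i$, $\tau=1/8$ and $S=k+1$. With probability tending to 1, it provides a point $v\in J_H(\rho)$, which we choose as a function of the positive observations. If it provides none, we put $v=v_H$.

Let $u$ decrease from $u_H+\rho H$ by steps of $\delta/10$. Stop at the first value $U$ such that $T(U,v)\ge-k/2$ or $U\le u_H-\rho H$. On the events above, (6) and Lemma 1(a) show that $T$ goes from below $-c\rho n$ to above $c\rho n$ over this range of $u$. Hence $0\le T(U,v)+k/2\le1/10$.

We say that $H$ *succeeds* if $[U-(k+1)\delta,U]$ contains no observation. In that case, put $u=U-(k+1)\delta$. For $0\le s\le k+1$,

$$\Big|T(u+s\delta,v+s\delta)-\big(\tfrac12-s+\operatorname{card}\{i:v\le X_i<v+s\delta\}\big)\Big|\le\tfrac1{10}+O(\rho).$$

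For $1\le i\le k$, the expression in parentheses equals $-1/4$ at $s=i-1/4$ and $1/4$ at $s=i+1/4$. For small $\rho$, this gives $k+1$ modes at a bandwidth belonging to $V$.

Now carry out this construction for values $H_1<\dots<H_{j_0}$. Take $\rho$ so small that the intervals $[u_{H_j}-2\rho H_j,u_{H_j}+2\rho H_j]$ are disjoint, lie in $(-\infty,0)$, and are at distance at least $\frac12\min_{H\in V}|u_H-a|$ from $a$.

Reveal the observations from right to left. Each $U=U_j$ is a stopping time, and the successes of $H_1,\dots,H_{j-1}$ are decided before it. Given the past, the unrevealed observations are independent, with density proportional to $f$ on $(-\infty,U_j]$. If $U_j<a$, success is certain. Otherwise its conditional probability is at least $(1-C/n)^n\ge p>0$, where $p$ depends only on $f$, $k$ and $V$.

All the $H_j$ therefore fail with probability at most $(1-p)^{j_0}$. Since $j_0$ is arbitrary, the lemma follows. ∎

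### A.4. Proof of Theorem 1

To prove $Y_n\asymp_Py_n$, it suffices to show that $\mathbb P(y_n/(2W_n)\le Y_n\le W_ny_n)\to1$ whenever $W_n\to\infty$ and $W_n^5\le\log n$. We fix such a sequence and take $w_n=W_n^5$.

*Bandwidths above $h^*$.* Let $1\le\theta<2$ and $\varepsilon>0$. For $h\in[h^*+\varepsilon,h_{\max}]$, we have $u_h\le a-c$ and $v_h\ge b+c$, with $c>0$ depending on $\varepsilon$. So every knot is at distance at least $c$ from $m(h)$. By (9) and Proposition 1, $N(\hat f_h)=1$ on $E_n$. Therefore

$$\mathbb P(\bar h_{crit,k}\le h^*+\varepsilon)\to1.\tag{11}$$

*Part (i).* For $\theta=1$, combine (11) with Lemma 6.

For $\theta>1$, let $j\ge k$ be the largest integer with $j(\theta-1)<1$, and fix $H<h^*$. By (2), $Q_j(H)\to\infty$, while $Q_{j+1}(H)$ is bounded. The probability in Lemma 5, with $j$ in place of $k$, thus has upper limit at most $C\rho$. This probability can only increase when $\rho$ decreases, so it tends to 0 for every $\rho$. Hence

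$$\mathbb P\big(N(\hat f_h)>j\text{ for some }h\in V\big)\to1\quad\text{for each nonempty open interval }V\subset(0,h^*).\tag{12}$$

Together with (11), this proves (i).

*Part (ii).* Here $Q_k(H)=H^{-2k}$, and $Q_{k+1}(H)\to0$ uniformly for $H\ge1/\log n$. Lemma 5 with $H=1/W_n$, and the bound $\bar h_{crit,k}\le h_{\max}$, give $\bar h_{crit,k}\asymp_P1$.

Lemma 5 with constant $H$ gives $\liminf_n\mathbb P(\bar h_{crit,k}>h)>0$ for every $h<h^*$. A constant limit of a subsequence would thus be at least $h^*$. On the other hand, (10), (11) and Lemma 3 with $H=h^*$ give

$$\limsup_n\mathbb P\big(\bar h_{crit,k}>(1-\rho/4)h^*\big)\le C\rho .$$

The right side is less than 1 for small $\rho$, so such a limit would be smaller than $h^*$. This is a contradiction.

*Upper bounds in (iii) and (iv).* For $\theta\ge2$, we use concavity near the mode, as Hall et al. (2004) do. Every $h\in[W_nn^{-1/5},h_{\max}]$ is admissible. By (9), (5) and Lemma 1(b), on $E_n$ all the modes of $\hat f_h$ lie in an interval where $\hat f_h'$ is strictly decreasing. So $N(\hat f_h)=1$.

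For $\theta<2$, we necessarily have $k\ge2$. Put

$$r=\min\Big(\frac15,\frac{k\theta-k-1}{k\theta+k-3}\Big),\qquad p=\frac{k\theta+k-3}{2-\theta}>0 .$$

For $H\in[W_nn^{-r},h_{\max}]$, formula (2) gives $Q_k(H)\le(n^rH)^{-p}\le1$. Hence $(n\delta_H)^{k-1}=Q_k(H)/(nH)\le n^{-4/5}$, and $H$ is admissible with $\gamma=2/(5(k-1))$.

Apply (10) and Lemma 3, with $\rho=\kappa$, to the values $H_i=(1+\kappa/4)^iW_nn^{-r}$, $i\ge0$, that do not exceed $h_{\max}$. We obtain

$$\mathbb P(\bar h_{crit,k}>W_nn^{-r})\le\mathbb P(E_n^c)+C\sum_iQ_k(H_i)\le o(1)+CW_n^{-p}\to0 .$$

*Lower bound in (iii).* Here $r<1/5$. For $H=n^{-r}/W_n$, we have $Q_k(H)=W_n^p\to\infty$ and $(n\delta_H)^{k-1}=W_n^{p+1}n^{r-1}\le n^{-4/5}$. So $H$ is admissible with the same $\gamma$, and $Q_{k+1}(H)=n\delta_HQ_k(H)\to0$. Lemma 5 gives $\mathbb P(\bar h_{crit,k}\ge H/2)\to1$.

*Lower bound in (iv).* Put $h=n^{-1/5}/W_n$ and fix an integer $j_0$. Consider the variables $\xi_j=\sqrt{nh^3}\,\hat f_h'(2jh)$, for $1\le j\le2j_0$. Their means are $O(\sqrt{nh^5})=o(1)$. Their windows are disjoint, so their covariance matrix tends to $f(0)\int K'^2$ times the identity. Their summands are uniformly $O((nh)^{-1/2})$.

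By Lindeberg's theorem, the number of $j\le j_0$ with $\xi_{2j-1}>0>\xi_{2j}$ converges in distribution to a binomial variable with parameters $j_0$ and $1/4$. Each such $j$ gives a different mode. Since $j_0$ is arbitrary, $\mathbb P(N(\hat f_h)>k)\to1$. ∎

### A.5. Proof of Theorem 2

(i) Let $h^0_{crit,k}$ be the bandwidth $h_{crit,k}$ of the uniform kernel. It is almost surely positive for $n>k$, because small bandwidths give $n$ modes. It is nondecreasing in $n$ by Theorem 1 of Coudret et al. (2012). By their Proposition 2, the number of modes for this kernel is the number of times that a point of $\mathbf A_h$ is immediately followed by a point of $\mathbf B_h$, the point of $\mathbf A_h$ being listed first in case of a tie.

Let $0<\theta<1$, and let $\nu(h)$ count the cells whose left end is in $\mathbf A_h$ and whose right end is in $\mathbf B_h$. On such a cell, $\hat f_h'$ goes from $+\infty$ to $-\infty$, so $N(\hat f_h)\ge\nu(h)$. Moreover, $\nu(h)$ is the number of modes for the uniform kernel at all bandwidths slightly smaller than $h$. Hence $h_{crit,k}\ge h^0_{crit,k}$, which proves the first claim.

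Now assume (F), and let $h\le(b-a)/2-\varepsilon$. Cut the interval with centre $(a+b)/2$ and length $2\varepsilon$ into $2k+2$ equal open pieces. Their translates by $\pm h$ lie in $[a,b]$. Almost surely, the longest subinterval of $[a,b]$ free of observations has length tending to 0. For large $n$, every piece thus meets both $\mathbf A_h$ and $\mathbf B_h$, for all these $h$ simultaneously. The uniform kernel then gives at least $k+1$ modes, so $h^0_{crit,k}\ge(b-a)/2-\varepsilon$.

(ii) For $\theta\ge2$, the claim follows from Theorem 1. Let $1<\theta<2$, fix $H\in(0,h_{\max}]$ and work on $E_n$. By (6) and Lemma 1(a), for each $v\in J_H(\kappa/4)$ we can choose $u(v)$ such that $(u(v),v)\in\Gamma_H(\kappa/4)$ and $D(u(v),v)=0$.

Call $v$ *bad* if $N(\hat f_h)\ge2$ for $h=(v-u(v))/2$. By the argument leading to (10), some $X_i$ is then within $L_0\delta$ of $v$ or of $u(v)$.

Suppose that $u(v)$ and $u(v')$ are both within $L_0\delta$ of the same $X_i$. Lemma 2 gives first $D(u(v),v')=O(\delta)$, and then $|v-v'|\le C\delta$. The bad points are therefore covered by $2n$ intervals of total length at most $Cn\delta\to0$.

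Hence some $v\in J_H(\kappa/4)$ is not bad, and $h_{crit,k}\le h_{crit,1}\le2H$. Since $H$ is arbitrarily small, the claim follows. ∎

### A.6. Proof of Corollary 1

(i) Write $f_h=\mathbb E\hat f_h$ for deterministic $h$. Let $F$ and $F_n$ be the true and empirical distribution functions. Integration by parts gives, simultaneously for all $h$,

$$\|\hat f_h-f_h\|_\infty\le Ch^{-1}\|F_n-F\|_\infty=h^{-1}O_P(n^{-1/2}).$$

Also $\|f_h-f\|_\infty\le Ch$, since $f$ is Lipschitz. Uniform convergence follows in cases (iii) and (iv) of Theorem 1.

In the remaining cases, Theorem 1(i), Theorem 1(ii) and Theorem 2(i) show that $\bar h_{crit,k}$ is bounded away from 0 in probability. It is also bounded above by a constant. Indeed, the argument defining $h_{\max}$ applies to every $\theta>0$, and $b-a$ is a bound for $\theta=0$. On each compact set of positive bandwidths, $f_h(b)$ is bounded away from $0=f(b)$. Convergence thus fails at the point $b$.

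(ii) For $\theta=1$, use Lemma 6. Otherwise, let $j=\lfloor1/(\theta-1)\rfloor$. By (12), the maximum is at least $j+1$ with probability tending to 1. Since $\theta>1+1/(j+1)$, Theorem 1 gives $\mathbb P(\bar h_{crit,j+1}<h_1)\to1$, which is the matching upper bound. ∎

## References

Coudret, R., Durrieu, G., and Saracco, J. (2012). A note about the critical bandwidth for a kernel density estimator with the uniform kernel. Preprint, HAL hal-00765843.

Hall, P., Minnotte, M. C., and Zhang, C. (2004). Bump hunting with non-Gaussian kernels. *Ann. Statist.* **32** 2124–2141.

Mammen, E., Marron, J. S., and Fisher, N. I. (1992). Some asymptotics for multimodality tests based on kernel density estimates. *Probab. Theory Related Fields* **91** 115–132.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* **18** 1269–1283.

Silverman, B. W. (1981). Using kernel density estimates to investigate multimodality. *J. Roy. Statist. Soc. Ser. B* **43** 97–99.
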